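# Finite-Group Risk-Sensitive Policy Gradients for Escaping Peaked Policies in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2025) derive the policy gradient of an exponential-utility objective. They show that one exact step raises the probability of the optimal action when the risk level $\beta$ is large. Their algorithm, RS-GRPO, sees only $N$ samples per step, and we prove that this limits it severely. If the optimal action starts with probability $\epsilon$, RS-GRPO can need $\exp(\Omega(1/(N\epsilon)))$ steps under every schedule of $\beta$ and the learning rate. This bound is tight.

We then give a form of the gradient theorem that is exact at every group size. It replaces each softmax weight $w$ in RS-GRPO by $-\log(1-w)$. In a softmax bandit with $L$ reward values and a unique optimum, the resulting sampled algorithm finds the optimum in $\tilde O(\epsilon^{-p})$ steps, where $p=(\frac{N-1}{N-2})^{L-2}$, however many actions there are. For $L=3$ and $N\ge4$, no centered group advantage rule has a smaller exponent. With groups of logarithmic size, the total cost is $O(\epsilon^{-1}\log(1/\epsilon))$ samples, within a logarithm of the best possible.

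## 1 Introduction

Reinforcement learning (RL) for language models starts from a pretrained policy, which may give the best response a very small probability $\epsilon$. Training can then concentrate on a mediocre response before the best one is found. Jiang et al. (2025) address this with a risk-seeking objective. Their Theorem 1 computes its gradient, and their Lemma 3 shows that for large $\beta$ a step along this gradient favors the optimal action.

That theory concerns one step of an exact gradient. An implementation takes many steps, each based on a small group of samples. When $\epsilon\ll1/N$, most groups contain no optimal response, and the outcome depends on what the algorithm does with those groups.

We strengthen the theory to finite groups and entire training runs. **The contributions are:**

- A risk-sensitive policy gradient identity that is exact for every $N$ and recovers that of Jiang et al. as $N\to\infty$. It defines an algorithm that we call jackknife RS-GRPO (JRS). (Section 4.)
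- Matching bounds on the escape time of RS-GRPO, which is exponential in $1/(N\epsilon)$ for large action sets. (Section 5.1.)
- The main result: a global guarantee for JRS that is polynomial in $1/\epsilon$ and independent of the number of suboptimal actions. (Section 5.2.)
- Lower bounds on the required risk level and on the exponent attainable by any centered group rule. (Section 5.3.)

## 2 Related Work

**RL Exploration.** Mei et al. (2020) showed that softmax policy gradient (PG) escapes poor initializations slowly. Its sampled version converges, with constants that depend on how small the optimal action's probability becomes (Mei et al., 2023).

The closest work is Wang et al. (2026). For $K$ actions and exact gradients, they prove that PG needs $\Omega(\epsilon^{-(K-1)})$ steps, while an off-policy variant needs $O(\epsilon^{-1}\log(1/\epsilon))$. Their constants may depend on $K$. Our lower bounds use conservation of the logit sum, as theirs does. Mei and Osband (2026) bound the local escape time of a gated exact gradient. Huang et al. (2026) treat general policy classes and obtain sample bounds nearly linear in a coverage coefficient, using reference resets and batches that grow with that coefficient. Our guarantee uses only small on-policy groups.

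**Table 1.** Cost of making a unique optimal action likely as $\epsilon\to0$. Other parameters are fixed unless stated.

| Method | Information per step | Cost |
|---|---|---|
| Risk-sensitive PG (Jiang et al.) | exact gradient | one-step guarantee only |
| PG (Wang et al.) | exact gradient | $\Omega(\epsilon^{-(K-1)})$ steps |
| Off-policy PG (Wang et al.) | exact gradient | $O(\epsilon^{-1}\log\frac1\epsilon)$ steps |
| RS-GRPO (Theorem 2) | $N$ samples | $\Theta(\epsilon^{-(K-1)})$ steps; $e^{\Theta(1/\epsilon)}$ if $K\ge1/\epsilon$ |
| JRS (Theorem 3) | $N$ samples | $O(\epsilon^{-p}\log\frac1\epsilon)$ samples, uniformly in $K$ |
| JRS (Theorem 3) | $O(\log\frac1\epsilon)$ samples | $O(\epsilon^{-1}\log\frac1\epsilon)$ samples, uniformly in $K$ |

**Risk-Sensitive RL.** Hernandez et al. (2026) study the RS-GRPO advantage, up to scale, as SoftmaxGRPO. They identify its finite-group objective for binary rewards and show that it generally has none for three reward values.

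The objective we use is the importance-weighted bound of Burda et al. (2016), brought to risk-sensitive RL by Maddison et al. (2017). Leave-one-out baselines for it are due to Mnih and Rezende (2016), and the signal $-\log(1-w)$ appears in Liévin et al. (2020). Related estimators for maxima and order statistics are given by Tang et al. (2025), Walder and Karkhanis (2025), Takashiro et al. (2026) and Parmas et al. (2026). Theorem 1 is a short application of these ideas. The new results are Theorems 2–4.

## 3 Background

Fix a prompt, a finite response set, a reward $r$ with values in $[0,1]$, and a positive differentiable policy $\pi_\theta$. For $\beta>0$, let $\mathcal J_{\rm RS}=\frac1\beta\log\mathbb E_{y\sim\pi_\theta}e^{\beta r(y)}$. Theorem 1 of Jiang et al. states that

$$\nabla\mathcal J_{\rm RS}=\mathbb E\big[A_\beta(y)\nabla\log\pi_\theta(y)\big],\qquad A_\beta(y)=\frac1\beta\Big(\frac{e^{\beta r(y)}}{\mathbb E\,e^{\beta r}}-1\Big).\tag{1}$$

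For independent samples $y_1,\dots,y_N\sim\pi_\theta$ and a function $f$, define

$$w_i=\frac{e^{\beta r(y_i)}}{\sum_je^{\beta r(y_j)}},\qquad c_i=\frac{f(w_i)}\beta,\qquad \hat A_i=N(c_i-\bar c),\tag{2}$$

where a bar denotes the group average. RS-GRPO is the case $f(w)=w$. Its limit at $\beta=0$ is the usual mean-centered advantage.

## 4 Finite-Group Risk-Sensitive Reinforcement Learning

**Desiderata.** We seek advantages that sum to zero, respond to every reward difference in a group, and give an exact gradient at the group size in use.

**Objective.** For $k\ge1$, let

$$\mathcal J_{\beta,k}(\theta)=\mathbb E_{y_1,\dots,y_k\sim\pi_\theta}\Big[\frac1\beta\log\frac1k\sum_{j=1}^ke^{\beta r(y_j)}\Big].$$

This tends to the mean reward as $\beta\to0$, to pass@$k$ as $\beta\to\infty$, and to $\mathcal J_{\rm RS}$ as $k\to\infty$.

### 4.1 Policy Gradient for the Finite-Group Objective

All proofs are in Appendix B.

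**Theorem 1.** Let $N\ge2$ and take $f(w)=-\log(1-w)$ in (2). Then

$$\nabla\mathcal J_{\beta,N-1}(\theta)=\mathbb E\Big[\frac1N\sum_{i=1}^N\hat A_i\nabla\log\pi_\theta(y_i)\Big].$$

As $N\to\infty$, this gradient converges to (1).

**Practical Implementation.** JRS is gradient ascent with this estimator. It differs from RS-GRPO only in the choice of $f$.

### 4.2 Analysis of the Jackknife Advantage

For intuition, take $\beta$ large and a group of equally mediocre responses with one exception. If the exception is worse, both methods give it an advantage of order $-1/\beta$. If it is better by $\Delta$, RS-GRPO gives it at most $N/\beta$, while JRS gives it about $N\Delta$. So RS-GRPO cannot make one discovery outweigh much more than $N$ routine corrections. In JRS this ratio grows with $\beta$.

## 5 Why the Finite-Group Gradient Is Better

**Setup and Notation.** We use the bandit model of Jiang et al. There are $K$ actions with deterministic rewards in $[0,1]$, taking $L\ge2$ distinct values. Let $\mathcal I^*$ be the set of optimal actions and $\Delta$ the gap between the two largest values. Fix $a^*\in\mathcal I^*$ and put $\epsilon=\pi_0(a^*)$.

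The policy $\pi_t$ is the softmax of logits $\theta_t$, with $\theta_0=\log\pi_0$ finite. Each step draws a fresh group from $\pi_t$. Because the advantages sum to zero, gradient ascent with learning rate $\alpha$ is

$$\theta_{t+1}(a)=\theta_t(a)+\frac\alpha N\sum_{i:\,y_i=a}\hat A_i.\tag{3}$$

A group is a *miss* if it contains no optimal action. For $\zeta\in(0,1)$, let $\tau_\zeta=\inf\{t:\pi_t(\mathcal I^*)\ge1-\zeta\}$. Throughout, $\delta\in(0,1)$.

### 5.1 The Escape Time of RS-GRPO

Define $\Psi_K(s)=(1+\frac s{K-1})^{K-1}$. We have $\Psi_K(s)\le e^s$, and $\Psi_K(s)\ge2^s$ for $0\le s\le K-1$.

**Theorem 2.** Consider RS-GRPO with $N\ge2$.

**(a)** If $K\ge3$ and $N\epsilon\le\delta/400$, there is an instance with rewards in $\{0,\frac12,1\}$ and a unique optimum on which the following holds. For any $\alpha_t>0$ and $\beta_t\ge0$ chosen from past groups, with probability at least $1-\delta$,

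$$\pi_t(a^*)\le8\epsilon\qquad\text{for all }t\le\Psi_K\Big(\frac\delta{400N\epsilon}\Big).$$

**(b)** On every instance with a unique optimum, if $\alpha=\beta\ge\Delta^{-1}\log N$, there is an event $\mathcal E$ of probability at least $1-\delta$ such that

$$\mathbb E[\tau_\zeta\mathbf 1_{\mathcal E}]\le\frac1\zeta\Big(1+\frac8\delta\Psi_K\Big(\frac{42}{\delta N\epsilon}\Big)+3\log\frac1{\zeta\epsilon}\Big).$$

When $K\ge1/\epsilon$, RS-GRPO therefore needs groups of size $\Omega(1/(\epsilon\log(1/\epsilon)))$ to escape in polynomial time.

### 5.2 A Global Guarantee for JRS

For JRS, every $N\ge3$ gives a polynomial bound.

**Theorem 3 (Main).** Let $N\ge3$ and $0<\alpha\le1$. Put

$$B=\frac{17}{\alpha\delta\Delta\epsilon},\qquad p=\Big(\frac{N-1}{N-2}\Big)^{L-2},\qquad Q=\begin{cases}4&\text{if }N\ge2+3(L-2)\log B,\\(e^{N-2}B)^{p-1}&\text{otherwise.}\end{cases}$$

Run JRS with $\beta\ge\max\{2\alpha BQ/N,\ 4\Delta^{-1}\log N\}$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that:

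1. On $\mathcal E$, the entire infinite run has at most $BQ/N$ misses.
2. On $\mathcal E$, the odds $\pi_t(\mathcal I^*)/(1-\pi_t(\mathcal I^*))$ never fall below $1/(eQ)$ times their initial value, and $\pi_t(\mathcal I^*)\to1$.
3. For every $\zeta\in(0,1)$,
$$\mathbb E[\tau_\zeta\mathbf 1_{\mathcal E}]\le\frac1\zeta\Big(1+\frac{BQ}N+\frac{3\beta}\alpha\sum_{a\in\mathcal I^*}\log\frac{eQ}{\zeta\pi_0(a)}\Big).$$

The theorem remains true with lower bounds in place of $\epsilon$ and $\Delta$, and an upper bound in place of $L$.

Suppose the optimum is unique, take the smallest allowed $\beta$, and fix $\alpha,\delta,\Delta,\zeta,L$. By Markov's inequality, each of the following holds with probability at least $1-2\delta$, uniformly in $K$.

- For fixed $N$, we have $\tau_\zeta=O(\epsilon^{-p}\log(1/\epsilon))$. With the group size $N=16$ of Jiang et al., the instance of Theorem 2(a) takes $\tilde O(\epsilon^{-15/14})$ steps.
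- For $N=3+\lceil3(L-2)\log B\rceil$, the number of samples is $N\tau_\zeta=O(\epsilon^{-1}\log(1/\epsilon))$.

**Continuous Reward Setting.** If $L$ is large, run JRS on the rounded reward $\xi\lfloor r/\xi\rfloor$. It has at most $1+1/\xi$ values and gap at least $\xi$, and its optimal actions are $\xi$-optimal for $r$. Taking $\xi=\Delta$ preserves $\mathcal I^*$. The second bound thus holds for every reward function with a unique optimum, using groups of size $O(\Delta^{-1}\log B)$.

### 5.3 Optimality

Any algorithm needs $\Omega(1/\epsilon)$ samples to find one rewarded action hidden among $1/\epsilon$ equally likely ones. It remains to ask whether $\beta$ could be smaller, and whether another advantage could do better at fixed $N$.

A *centered group rule* is an update (3) whose advantages are a fixed permutation-equivariant function of the group's rewards, with three properties:

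- They sum to zero.
- They satisfy $\hat A_i\ge\hat A_j$ whenever $r(y_i)\ge r(y_j)$.
- They are unchanged when a constant is added to all rewards.

Examples are RS-GRPO, JRS, and GRPO with or without standard-deviation normalization.

**Theorem 4.**

**(a)** For JRS with any fixed $\alpha,\beta>0$, Theorem 2(a) holds with $N\epsilon$ replaced by $(1+\beta)N\epsilon$ in both the hypothesis and the conclusion.

**(b)** For each $N\ge4$ there is $c_N>0$ with the following property. Let $\epsilon\le c_N$, and choose any centered group rule and learning rate, possibly depending on $\epsilon$. Then on some instance with $L\le3$, $\Delta=\frac12$ and a unique optimum of initial probability $\epsilon$,

$$\mathbb P\big(\tau_{1/2}>c_N\,\epsilon^{-(N-1)/(N-2)}\big)\ge\tfrac12.$$

By (a), a polynomial bound uniform in $K$ requires $1+\beta=\Omega(1/(N\epsilon\log(1/\epsilon)))$. For logarithmic groups, Theorem 3 matches this up to the logarithm. By (b), the exponent $p$ is optimal for $L=3$ among all centered group rules.

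## 6 Conclusion

Estimating the population risk-sensitive gradient from a small group gives an exponential worst-case escape time at every risk level. The exact finite-group gradient has the same cost per step and a polynomial escape time. With logarithmic groups, its sample cost is nearly optimal.

## A Limitations

Theorems 2–4 concern tabular softmax policies with deterministic rewards and no clipping. We report no language-model experiments. The separation from RS-GRPO uses a third reward value, such as partial credit. Setting $\beta$ requires a lower bound on $\epsilon$. We do not know whether $p$ is optimal for $L>3$.

## B Missing Proofs

### B.1 Proof for Theorem 1

Let $F_i=\frac1\beta\log\frac1{N-1}\sum_{j\ne i}e^{\beta r(y_j)}$ and $s_i=\nabla\log\pi_\theta(y_i)$. The sum $F_i+c_i$ is the same for all $i$, so $\hat A_i=N(\bar F-F_i)$. Since $F_i$ is independent of $y_i$, we have $\mathbb E[F_is_i]=0$. Hence

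$$\mathbb E\Big[\frac1N\sum_i\hat A_is_i\Big]=\mathbb E\Big[\bar F\sum_is_i\Big]=\nabla\mathbb E\bar F=\nabla\mathcal J_{\beta,N-1}.$$

For $N\ge2e^\beta$ we have $w_i\le e^\beta/N\le\frac12$, so $0\le-\log(1-w_i)-w_i\le w_i^2$. The JRS and RS-GRPO advantages therefore differ by at most $e^{2\beta}/(\beta N)$. By the law of large numbers, $\hat A_1\to A_\beta(y_1)$ almost surely and boundedly. The gradient equals $\mathbb E[\hat A_1s_1]$ by symmetry, so it converges to (1). ∎

### B.2 Three Lemmas

Write

$$v_t(a)=e^{\theta_t(a)},\qquad Z_t=\sum_av_t(a),\qquad W_t=\sum_{a\notin\mathcal I^*}v_t(a).$$

Let $m_t$ indicate a miss at step $t$, and let $M_t=\sum_{s<t}m_s$. We write $\mathbb E_t$ for expectation given the groups before step $t$. A sample is a *lone winner* if its reward strictly exceeds those of the other $N-1$ samples.

By (2) and (3), sample $i$ contributes

$$\alpha(c_i-\bar c)=\frac\alpha N\sum_j(c_i-c_j)\tag{4}$$

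to its action's logit. Both choices of $f$ are nonnegative and convex, with $f'\ge1$.

**Lemma 5.** Let $\beta\Delta\ge\log N$.

(a) In both algorithms, optimal logits never decrease. If a group has $n\ge1$ optimal samples, no suboptimal logit increases, and the sum of the optimal logits increases by at least $\frac\alpha{3\beta}\cdot\frac{N-n}N$.

(b) In one JRS step, a lone winner's logit increases by at most $\alpha+2\alpha/\beta$, and every other logit by at most $2\alpha/\beta$.

(c) In JRS with $N\ge3$ and $\beta\Delta\ge4\log N$, an optimal lone winner's logit increases by at least $\alpha\Delta/2$.

*Proof.* (a) The first claim follows from (4). Let $w_*$ be the weight of an optimal sample. Each suboptimal sample has $w_j\le w_*/N\le1/N$. Jensen's inequality gives $f(w_j)\le f(1/N)\le\frac1N\sum_if(w_i)$, so $c_j\le\bar c$.

Also $1\le nw_*+(N-n)w_*/N\le nw_*\frac{2N-1}N$. By (4) and $f'\ge1$, the optimal logits gain at least

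$$\frac{\alpha n}{N\beta}(N-n)w_*\Big(1-\frac1N\Big)\ge\frac\alpha\beta\cdot\frac{N-n}N\cdot\frac{N-1}{2N-1}\ge\frac\alpha{3\beta}\cdot\frac{N-n}N.$$

(b) The logit of $a$ gains at most $\alpha\sum_{i:y_i=a}c_i$. A sample that is not a lone winner has $w_i\le\frac12$, so $c_i\le2w_i/\beta$, and the weights sum to one. A lone winner's action occurs once, with $c_i\le\frac1\beta\log(1+e^\beta)\le1+2/\beta$.

(c) For every other sample $j$ we have $1-w_j\ge w_*$. Hence

$$c_*-c_j\ge\frac1\beta\log\frac{w_*}{1-w_*}\ge\Delta-\frac{\log(N-1)}\beta\ge\frac34\Delta.$$

Apply (4) and $\frac{N-1}N\ge\frac23$. ∎

**Lemma 6.** Suppose the logit of $a^*$ never decreases, and gains at least $\gamma>0$ whenever $a^*$ is a lone winner. Then

$$\Gamma:=\mathbb E\sum_{t\ge0}\frac{m_t}{W_t}\le\frac1{N\epsilon(1-e^{-\gamma})}.$$

*Proof.* Let $I_t$ indicate that $a^*$ is a lone winner. Then $\mathbb E_tI_t=Nv_t(a^*)W_t^{N-1}/Z_t^N$, so

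$$\mathbb E_t\frac{m_t}{W_t}=\frac{W_t^{N-1}}{Z_t^N}=\mathbb E_t\frac{I_t}{Nv_t(a^*)}.\tag{5}$$

On every sample path, $\sum_tI_t/v_t(a^*)\le\epsilon^{-1}\sum_{j\ge0}e^{-j\gamma}$. ∎

**Lemma 7.** Consider either algorithm with $\beta\Delta\ge\log N$. Suppose that on an event $\mathcal E$ we have $M_t\le M$ and $W_t\le\bar W$ for all $t$, where $M\ge0$ and $\bar W\ge1$ are constants. Then

$$\mathbb E[\tau_\zeta\mathbf 1_{\mathcal E}]\le\frac1\zeta\Big(1+M+\frac{3\beta}\alpha\Lambda\Big),\qquad\Lambda=\sum_{a\in\mathcal I^*}\log\frac{\bar W}{\zeta\pi_0(a)}.$$

Moreover, $\pi_t(\mathcal I^*)\to1$ almost surely on $\mathcal E$.

*Proof.* Let $\sigma$ be the first time at which $M_t>M$, $W_t>\bar W$, or $\pi_t(\mathcal I^*)\ge1-\zeta$. For $t<\sigma$ we have $Z_t<\bar W/\zeta$, so the optimal logits have gained at most $\Lambda$ in total.

Let $q_t$ be the fraction of suboptimal samples in group $t$. Bound the last step by $1$, the earlier misses by $M$, and the remaining steps by Lemma 5(a). This gives $\sum_{t<\sigma}q_t\le1+M+3\beta\Lambda/\alpha$. Since $\mathbb E_tq_t>\zeta$ for $t<\sigma$, the same quantity bounds $\zeta\,\mathbb E\sigma$. On $\mathcal E$ we have $\sigma=\tau_\zeta$.

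Almost surely on $\mathcal E$, then, $\tau_{1/j}<\infty$ for all $j\ge2$, so $\limsup_t\pi_t(\mathcal I^*)=1$. After the last miss, $\pi_t(\mathcal I^*)$ is nondecreasing by Lemma 5(a). ∎

### B.3 Proof for Theorem 2

**The hard instance.** Let $k=K-2$ and $\epsilon\le\frac14$. Action $a^*$ has reward $1$ and initial probability $\epsilon$. Action $b$ has reward $\frac12$ and probability $\frac34-\epsilon$. The other $k$ actions have reward $0$ and probability $\frac1{4k}$ each.

The following facts hold for any order-preserving advantages that sum to zero. Let $x_t$ be the total gain of the logit of $a^*$, and $u_t$ the total loss of the zero-reward logits. Both are nondecreasing, and the logit of $b$ has changed by $u_t-x_t$. Put $\sigma=\inf\{t:x_t\ge\log2\}$.

For $t<\sigma$ we have $v_t(a^*)\le2\epsilon$ and $\frac14e^{u_t}\le v_t(b)\le\frac34e^{u_t}$. By Jensen's inequality, the zero-reward actions have total weight in $[\frac14e^{-u_t/k},\frac14]$. Writing $z_t$ for their total probability, we obtain

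$$\pi_t(a^*)\le8\epsilon e^{-u_t},\qquad z_t\le\min\{\tfrac12,e^{-u_t}\},\qquad\frac{\pi_t(a^*)}{z_t}\le8\epsilon e^{u_t/k}.\tag{6}$$

Let $X_t=\min\{1,x_{t+1}-x_t\}$ and $U_t=\min\{1,u_{t+1}-u_t\}$. If $\sigma<\infty$, then $\sum_{t<\sigma}X_t\ge\log2$. Hence

$$\mathbb P(\sigma\le T)\le\frac1{\log2}\,\mathbb E\sum_{t<\sigma\wedge\lfloor T\rfloor}\mathbb E_tX_t.\tag{7}$$

For $j,H>0$, at most one step takes $u_t$ from below $H$ to at least $H$. So on every path,

$$\sum_{t:\,u_t<H}e^{ju_t}U_t\le\int_0^He^{ju}\,du+e^{jH}.\tag{8}$$

**Part (a).** Fix a step with $\beta_t>0$. The bounds for $\beta_t=0$ follow by continuity. Put $q=e^{-\beta_t/2}$, $\eta=\alpha_t/\beta_t$ and $\lambda=\eta(1-q)$. Let $n_*,n_b,n_0$ count the samples with rewards $1,\frac12,0$, and let $\Sigma=n_*/q+n_b+n_0q$. Since $\Sigma\ge Nq$,

$$x_{t+1}-x_t=\eta n_*\Big(\frac1{q\Sigma}-\frac1N\Big)\le\eta(1-q^2)\frac{n_*}{q\Sigma}\le2\lambda\mathbf 1_{\{n_*\ge1\}}.\tag{9}$$

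Since $\Sigma\ge N-n_0+n_0q$,

$$u_{t+1}-u_t=\eta n_0\Big(\frac1N-\frac q\Sigma\Big)\ge\lambda\frac{n_0(N-n_0)}{N^2}.\tag{10}$$

Set $G=N$ and $\lambda'=\min\{1,\lambda\}$. For $t<\sigma$, these bounds give

$$\mathbb E_tX_t\le2\lambda'G\pi_t(a^*),\qquad\mathbb E_tU_t\ge\lambda'\big(1-\tfrac1N\big)z_t(1-z_t)\ge\frac{\lambda'z_t}4.\tag{11}$$

Let $S=\delta/(400G\epsilon)\ge1$, $H=k\log(1+S/k)$ and $T=\Psi_K(S)$. Then $T\le(1+S)e^H\le2Se^H$. Split the sum in (7) according to $u_t$.

- If $u_t<H$, then (6) and (11) give $\mathbb E_tX_t\le64G\epsilon e^{u_t/k}\,\mathbb E_tU_t$. By (8) with $j=1/k$, these steps contribute at most $64G\epsilon(S+1+S/k)\le192G\epsilon S$ in expectation.
- If $u_t\ge H$, then $\mathbb E_tX_t\le16G\epsilon e^{-H}$. These steps contribute at most $32G\epsilon S$.

Thus $\mathbb P(\sigma\le T)\le224G\epsilon S/\log2<\delta$. If $\sigma>T$, then (6) gives the claim.

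**Part (b).** Lemma 5(a) allows $\gamma=\frac16$ in Lemma 6, so $\Gamma\le7/(N\epsilon)$. Define

$$\ell_t=\frac{42}{\delta N\epsilon}-3\sum_{s<t}\frac{m_s}{W_s},\qquad\Phi_t=\prod_{a\notin\mathcal I^*}\big(1+\max\{\ell_t,0\}\,v_t(a)\big).$$

By Markov's inequality, $\ell_t\ge0$ for all $t$ with probability at least $1-\delta/2$.

Condition on the past and on a miss at step $t$, and suppose $\ell':=\ell_t-3/W_t\ge0$. The sample counts $n_a$ are multinomial with probabilities $v_t(a)/W_t$. The suboptimal logit increments $d_a$ sum to zero and satisfy $d_a\ge-n_a/N$. Using $e^s\le1+2s$ on $[0,1]$,

$$\Phi_{t+1}=\prod_a\big(e^{-d_a}+\ell'v_t(a)\big)\le\prod_a\Big(1+\ell'v_t(a)+\frac{2n_a}N\Big).$$

For every set $J$ of suboptimal actions, the multinomial moment formula gives $\mathbb E\prod_{a\in J}(n_a/N)\le\prod_{a\in J}(v_t(a)/W_t)$. Expanding the product, the conditional mean of $\Phi_{t+1}$ is at most

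$$\prod_a\big(1+(\ell_t-1/W_t)v_t(a)\big)\le\Phi_t-1.$$

The last inequality holds because $\ell\mapsto\prod_a(1+\ell v_t(a))$ has derivative at least $W_t$ for $\ell\ge0$.

No other step increases $\Phi_t$. For non-misses this is Lemma 5(a), and a miss with $\ell'<0$ gives $\Phi_{t+1}=1$. So the expected number of misses with $\ell'\ge0$ is at most $\Phi_0$, and $\Phi_0\le\Psi_K(\ell_0)$ by the AM–GM inequality.

With probability at least $1-\delta$, there are therefore at most $M=2\Psi_K(\ell_0)/\delta$ misses in total. Each raises a logit by at most $1$, so $W_t\le e^M$. Apply Lemma 7. ∎

### B.4 Proof for Theorem 3

The idea is that a reward level can grow substantially only by producing a lone winner. That becomes unlikely once it outweighs the levels below it.

By Lemmas 5(c) and 6, and $1-e^{-\gamma}\ge\frac34\gamma$ for $\gamma\le\frac12$,

$$\Gamma\le\frac3{N\alpha\Delta\epsilon}.\tag{12}$$

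**Step 1: Weight budgets.** Number the suboptimal reward levels $1,\dots,L-1$ in increasing order. Let $V_{t,l}$ be the total weight of level $l$, and let $W_{t,l}=\sum_{j\le l}V_{t,j}$. Set $Q_1=1$, and for $l\ge2$ define

$$1+h_l=(BQ_{l-1})^{1/(N-2)},\qquad Q_l=(1+eh_l)Q_{l-1}.$$

We check that $Q_{L-1}\le Q$. The inequality $1+eh\le e(1+h)$ gives

$$e^{N-2}BQ_l\le(e^{N-2}BQ_{l-1})^{(N-1)/(N-2)},$$

so $Q_{L-1}\le(e^{N-2}B)^{p-1}$. The inequality $1+eh\le(1+h)^3$ gives $\log(BQ_l)\le(1+\frac3{N-2})\log(BQ_{l-1})$. If $N\ge2+3(L-2)\log B$, then since $\log B\ge2$,

$$\log Q_{L-1}\le(e^{1/\log B}-1)\log B\le2(\sqrt e-1)<\log4.$$

**Step 2: The budgets hold until a stopping time.** Call step $t$ *exceptional* if it has a lone winner at a suboptimal level $l\ge2$ with $V_{t,l}>h_lW_{t,l-1}$. Put $M=BQ/N$. Let $\sigma$ be the first $t$ such that $M_t>M$ or some step before $t$ was exceptional.

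Let a tilde denote division by $D_t=\exp(2\alpha M_t/\beta)$. For $t<\sigma$, the choice of $\beta$ gives $D_t\le e$. We claim that

$$\tilde W_{t,l}\le Q_lW_{0,l}\qquad(t<\sigma).\tag{13}$$

By Lemma 5(a,b), $\tilde V_{t,l}$ can increase only when level $l$ has a lone winner, and then by a factor of at most $e$. Level $1$ never has a lone winner, which proves (13) for $l=1$.

Assume (13) for $l-1$. An increase of $\tilde V_{t,l}$ at a non-exceptional step starts from a value at most $h_l\tilde W_{t,l-1}\le h_lQ_{l-1}W_{0,l-1}$. Therefore, for $t<\sigma$,

$$\tilde V_{t,l}\le\max\{V_{0,l},\ eh_lQ_{l-1}W_{0,l-1}\}.$$

Adding the bound for $\tilde W_{t,l-1}$ gives $\tilde W_{t,l}\le Q_lW_{0,l-1}+V_{0,l}\le Q_lW_{0,l}$. This proves (13). In particular, for $t<\sigma$,

$$W_{t,l}\le eQ_l,\qquad W_t\le eQW_0\le eQ.\tag{14}$$

**Step 3: Stopping is unlikely.** Let $t<\sigma$ and suppose $V_{t,l}>h_lW_{t,l-1}$. Then $W_t>(1+h_l)W_{t,l-1}$, so by (14),

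$$W_{t,l-1}^{N-1}\le W_{t,l-1}\frac{W_t^{N-2}}{BQ_{l-1}}\le\frac eBW_t^{N-2}.$$

Level $l$ has a lone winner with conditional probability $NV_{t,l}W_{t,l-1}^{N-1}/Z_t^N$. Sum over the levels satisfying the supposition and use (5). Step $t$ is then exceptional with conditional probability at most

$$\frac{eN}B\cdot\frac{W_t^{N-1}}{Z_t^N}=\frac{eN}B\,\mathbb E_t\frac{m_t}{W_t}.$$

So the probability that some step $t<\sigma$ is exceptional is at most $eN\Gamma/B$.

By (14), we also have $\mathbb E\sum_{t<\sigma}m_t\le eQ\Gamma$. This sum exceeds $M$ with probability at most $eQ\Gamma/M=eN\Gamma/B$. If $\sigma<\infty$, one of these two events occurs. By (12),

$$\mathbb P(\sigma<\infty)\le\frac{2eN\Gamma}B\le\frac{6e}{17}\delta<\delta.$$

**Step 4: Conclusion.** On $\{\sigma=\infty\}$, statement 1 holds by definition. The optimal weights never decrease and $W_t\le eQW_0$, which bounds the odds. Lemma 7 with $\bar W=eQ$ gives statement 3 and almost sure convergence on this event. Removing a null set gives $\mathcal E$.

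The proof used only lower bounds on $\pi_0(a^*)$ and the gap, and an upper bound on the number of levels. ∎

### B.5 Proof for Theorem 4

We keep the notation of B.3.

**Part (a).** By (4) and $f'\ge1$, JRS lowers the zero-reward logits at least as much as RS-GRPO does on the same group. So (10) still holds.

Let $i$ be an optimal sample and $j$ a suboptimal one. In the notation of B.1, $c_i-c_j=F_j-F_i$. This is the change in $F_i$ when the reward of sample $j$ is raised to $1$. Along that path the partial derivative is a softmax weight. It is at most $1/n_*$, because $n_*-1$ other entries equal $1$. Thus $c_i-c_j\le1/n_*$, and (4) gives $x_{t+1}-x_t\le\alpha\mathbf 1_{\{n_*\ge1\}}$.

Since $\alpha=\lambda\beta/(1-e^{-\beta/2})\le(2+\beta)\lambda$, the bounds (11) hold with $G=(1+\beta)N$. The rest of the proof of Theorem 2(a) applies unchanged.

**Part (b).** Here $\lesssim$ hides constants depending only on $N$. Let $\kappa\in(0,1)$, $R=\epsilon^{-1/(N-2)}$ and $T=\kappa^2R/\epsilon$. Assume $\epsilon<1/16$ is small enough that $\kappa R>1$.

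Consider a group with $N-1$ equal rewards and one reward larger by $\frac12$. Let $g$ be the minimum of $1$ and the winner's logit gain. By shift invariance, $g$ is the same for the reward pairs $(0,\frac12)$ and $(\frac12,1)$.

*Case $g\le1/R$.* Use two actions with rewards $1,\frac12$ and initial probabilities $\epsilon,1-\epsilon$. Define $x_t$, $X_t$ and $\sigma$ as before. Then (7) holds, and $\pi_t(a^*)\le8\epsilon$ for $t<\sigma$. Separating groups with one copy of $a^*$ from those with several gives

$$\mathbb E_tX_t\lesssim g\epsilon+\epsilon^2\lesssim\epsilon/R.$$

Hence $\mathbb P(\sigma\le T)\lesssim\kappa^2$.

*Case $g>1/R$.* Put $H=\log(\kappa R)$ and use the hard instance with $k\ge H$. Let $t<\sigma$. A group with one $a^*$ and $N-1$ copies of $b$ gives $X_t=g$. All other groups containing $a^*$ have total probability at most $N^2\pi_t(a^*)(\pi_t(a^*)+z_t)$. By (6),

$$\mathbb E_tX_t\lesssim\epsilon\big(ge^{-u_t}+e^{-2u_t}\big).\tag{15}$$

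We have $Z_t\le\frac32e^{u_t}$. If $u_t<H$, it follows that $\pi_t(b)\ge\frac16$ and $z_t\ge e^{-u_t}/(6e)$. A group with one $b$ and $N-1$ zero-reward samples gives $U_t=g$, because the increments sum to zero. So $\mathbb E_tU_t\gtrsim ge^{-(N-1)u_t}$, and

$$\mathbb E_tX_t\lesssim\epsilon\big(e^{(N-2)u_t}+Re^{(N-3)u_t}\big)\,\mathbb E_tU_t.$$

By (8) and $N\ge4$, the contribution of the steps with $u_t<H$ to (7) is

$$\lesssim\epsilon\big((\kappa R)^{N-2}+R(\kappa R)^{N-3}\big)=\kappa^{N-2}+\kappa^{N-3}\le2\kappa.$$

By (15), the steps with $u_t\ge H$ contribute $\lesssim T\epsilon e^{-H}=\kappa$.

In both cases $\mathbb P(\sigma\le T)\lesssim\kappa$. Choose $\kappa$, depending only on $N$, so that this probability is at most $\frac12$. When $\sigma>T$, we have $\pi_t(a^*)\le8\epsilon<\frac12$ for all $t\le T=\kappa^2\epsilon^{-(N-1)/(N-2)}$. Any sufficiently small $c_N\le\kappa^2$ completes the proof. ∎
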